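# Computational Limits of Transfer Neyman-Pearson Outlier Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether source outliers can replace scarce target outliers when the learner must run in polynomial time. Existing guarantees show that a well-related source makes target outliers statistically unnecessary. We prove that, for norm-bounded two-layer networks, this gain is computationally out of reach in the worst case. With the hinge surrogate and norm bound $B$, a polynomial-time learner needs $\Omega(B^2/\epsilon^2)$ target outliers to reach excess error $\epsilon$, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. This holds even if the source is perfectly related, is known exactly, and the learner may output any function. For the usual smooth activations the bound is attained in polynomial time by ignoring the source. Quadratic models are the exception and do transfer efficiently. For ReLU networks, the time needed to benefit from the source is $2^{\Theta(1/\epsilon^2)}$ under Gap-ETH. Finally, for the exponential surrogate and a general convex class, we show that any transfer learner can be used to compute the optimal value of the training problem.

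## 1 Introduction

In supervised outlier detection, normal examples are plentiful and abnormal ones are hard to obtain. A weather station records few extreme storms, and a new device has seen few attacks. A common remedy is to borrow abnormal examples from a related *source*, in the hope of needing fewer from the *target*.

Kalan and Kpotufe [2] determined the statistical value of such data in the Neyman-Pearson framework. Seeking an implementable method, Kalan, Neugut and Kpotufe [1] moved to surrogate losses. For a convex loss and a convex class, such as the convex hull of a neural network class, their constrained program has target excess error of order
$$\min\left\{n_T^{-1/2},\ \Delta+n_S^{-1/(2\rho)}+n_0^{-1/2}\right\}.\tag{1}$$
Here $n_0,n_S,n_T$ count the normal examples, source outliers and target outliers. The transfer exponent $\rho$ and the gap $\Delta$ measure relatedness. When $\rho=1$ and $\Delta=0$, source outliers are as good as target outliers. Their experiments use two-layer networks and quadratic models, and they do not prove a running-time bound.

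There is a good reason to hope that (1) is efficiently attainable. Training a network is hard, but *learning* one can be easy. With a smooth activation, a kernel method competes with the best norm-bounded network at rate $n^{-1/2}$, in polynomial time and under every distribution [9, 10]. So the source and target problems are each tractable. The question is whether the transfer between them is tractable too.

We show that it is not, and we determine the loss up to a constant. The table gives the number of target outliers needed for excess error $\epsilon$ when the source is perfectly related.

| Activation | Unlimited time | Limited time |
|---|---|---|
| Linear or quadratic | $0$ | $0$ in polynomial time |
| tanh, sigmoid, softplus, GELU, and others | $0$ | $\Theta(B^2/\epsilon^2)$ in polynomial time, as with no source |
| ReLU | $0$ | $\Omega(B^2/\epsilon^2)$ in time $2^{o(1/\epsilon^2)}$, and $0$ in time $2^{O(B^2/\epsilon^2)}$ |

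The constants in the sample bounds do not depend on $B$. Thus the source improves neither the rate nor the complexity factor.

The obstacle is that a transfer exponent constrains only the members of the hypothesis class, whereas efficient learners avoid hard training problems by leaving that class. To rule out every other use of the source, we proceed in three steps.

1. We encode $K\asymp B^2$ satisfiability questions in the source.
2. We build the target from the Lagrange multipliers of the source problem, which makes the transfer inequality hold exactly.
3. We run a version of Assouad's argument in which each of the $K$ answers is hidden statistically in the target and computationally in the source.

## 2 Related Work

Transfer exponents were introduced by Hanneke and Kpotufe [3], who later refined them into moduli of transfer [4]. They were adapted to outlier detection in [2, 1]. Convex Neyman-Pearson classification is due to Rigollet and Tong [8].

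The closest computational guarantees are those of Deng and Kpotufe [5] and of Kalan, Deng, Neugut and Kpotufe [6]. Both attain adaptive transfer rates efficiently when the loss is convex in an explicit parameter vector. Our results show that this assumption cannot be weakened to convexity of the loss and of the function class. Chen and Feng [7] prove a statistical limitation for reweighted support vector machines, which concerns that family of outputs. Kalai and Kanade [15] relate learning under arbitrary covariate shift to reliable learning, in a model with abstention.

Hardness of training is well known, also for convex hulls of neurons [11]. Goel, Klivans, Manurangsi and Reichman [12] show that training one ReLU takes time $2^{\Theta(1/\epsilon^2)}$ under a densest-subgraph hypothesis. Such results restrict the learner's output, as does the lower bound for sparse regression in [16].

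With unrestricted outputs, there are barriers to basing hardness of learning on NP-hardness [13]. Blanc, Koch, Strassle and Tan [14] get around them by also limiting the sample size, for concept classes constructed from NP verifiers. We likewise limit the target sample, but our class is a standard one and source data are unlimited. Our proofs borrow the encoding of combinatorial problems by cubic forms on the sphere [17] and the minimax argument associated with hard-core distributions [18].

## 3 Setup

### 3.1 Neyman-Pearson Classification

Let $\mathcal X$ be the unit ball of $\mathbb R^d$. For a signed measure $\nu$, write $\nu(f)=\int f\,d\nu$ and let $\|\nu\|$ be its total absolute mass. Let $\mu_0$ be the normal distribution, and let $\mu_S,\mu_T$ be the source and target outlier distributions. For a surrogate loss $\varphi$, define
$$R_0(f)=\mu_0(\varphi(f)),\qquad R_S(f)=\mu_S(\varphi(-f)),\qquad R_T(f)=\mu_T(\varphi(-f)).$$
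The source and target problems minimize $R_S$ and $R_T$ over $\{h\in\mathcal H:R_0(h)\le\alpha\}$. Their values are $R_S^*$ and $R_T^*$. We fix a rational $\alpha\in(0,1/10]$. Unless stated otherwise, $\varphi(z)=(1+z)_+$ is the hinge loss.

**Definition 1 (Networks).** Let $\sigma$ be 1-Lipschitz on $[-1,1]$ with $\sigma(0)=0$, and let $B\ge1$. A *neuron* is a function $sB\sigma(\langle w,\cdot\rangle)$ with $s=\pm1$ and $\|w\|\le1$. Let $\mathcal G$ be the convex hull of the neurons, and let
$$\mathcal H=\{a_0+g:\ |a_0|\le2B,\ g\in\mathcal G\}.$$
We call $\sigma$ *analytic* if $\sigma'(0)\ne0$ and $\sigma$ is given by a power series at $0$ with radius of convergence greater than $1$. We call it *quadratic* if it is a polynomial of degree at most two.

After centering and scaling, tanh, sigmoid, erf, softplus, GELU and SiLU are analytic. The class $\mathcal H$ is convex, contains the constant $-1$, and has Rademacher complexity $O(B/\sqrt n)$ [22]. So the assumptions behind (1) hold.

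### 3.2 Transfer Learning Setup

Let $h_S^*$ be a source solution with the largest target error, and let $\Delta=R_T(h_S^*)-R_T^*$. Following [1], $\rho$ is a *transfer exponent* with coefficient $c_\rho$ and radius $r$ if
$$[R_T(h)-R_T(h_S^*)]_+^{\rho}\le c_\rho\,[R_S(h)-R_S^*]_+\quad\text{for all }h\in\mathcal H\text{ with }R_0(h)\le\alpha+r.\tag{2}$$

**Definition 2.** A triple $(\mu_0,\mu_S,\mu_T)$ is *perfectly related* if $\Delta=0$ and (2) holds with $\rho=c_\rho=1$ and $r=1/2$.

### 3.3 Efficient Learners

A learner is a randomized algorithm that receives $\epsilon$ and $n_T$ target outliers, and may draw any number of examples from $\mu_0$ and $\mu_S$. It outputs a function $f:\mathcal X\to\mathbb R$ in any representation. It is *$\epsilon$-accurate* on a triple if, with probability at least $3/4$,
$$R_0(f)\le\alpha+\epsilon\qquad\text{and}\qquad R_T(f)\le R_T^*+\epsilon.$$
It *runs in time $\mathsf T(\epsilon)$* if training and evaluating $f$ take $\mathsf T(\epsilon)$ times a polynomial in the bit length of an example. Polynomial time means $\mathsf T(\epsilon)=\mathrm{poly}(1/\epsilon)$.

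An *$(m,\theta)$-formula* is a 3-CNF formula with $m$ clauses and a bounded number of occurrences per variable, with the promise that either it is satisfiable or every assignment violates at least $\theta m$ clauses. For $\theta=1/m$ the promise is vacuous and the problem is NP-complete. We use the sparse, non-uniform forms of two standard hypotheses.

- **ETH** [19]: circuits of size $2^{o(m)}$ cannot decide $(m,1/m)$-formulas.
- **Gap-ETH** [20]: for some constant $\theta>0$, they cannot decide $(m,\theta)$-formulas.

## 4 Main Theoretical Results

### 4.1 Lower Bound on the Number of Target Outliers

**Theorem 1.** *Let $\sigma$ be the ReLU, or analytic and not quadratic. There are $c,\kappa,B_0>0$, depending only on $\sigma$ and $\alpha$, such that the following holds for every fixed $B\ge B_0$. Suppose that, for all small $\epsilon$, a learner is $\epsilon$-accurate on every perfectly related triple and uses*
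$$n_T\le cB^2/\epsilon^2$$
*target outliers. Then:*

1. *It does not run in polynomial time, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$.*
2. *Under ETH, it does not run in time $2^{\epsilon^{-\kappa}}$.*
3. *For the ReLU, under Gap-ETH, it does not run in time $2^{o(1/\epsilon^2)}$.*

*These conclusions persist if the learner need only handle finitely supported triples and is given $\mu_0$ and $\mu_S$ explicitly.*

**Remark 1.** Informally, a learner with time $\mathsf T$ can exploit only $\mathrm{polylog}\,\mathsf T$ source examples, however many it has. For the ReLU the number is of order $\log\mathsf T$, which Theorem 3 attains.

**Remark 2.** In the hard triples, $\mu_S$ and $\mu_T$ have densities in $[1/2,2]$ with respect to $\mu_0$. The common solution takes values in $[-1,1]$ on their support, and it is optimal for the target among all measurable functions. For such a function $h$, the hinge errors are twice the true Type-I and Type-II errors of the test that rejects with probability $(1+h)/2$. So the loss is a loss of actual detection power.

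### 4.2 Transfer Requires Training

The next result applies to general convex classes and uses the exponential loss, as the experiments in [1] do. Call a triple *$c_0$-related* if $\Delta=0$ and (2) holds with $\rho=1$, $c_\rho=c_0$ and $r=0$.

This condition still makes target outliers statistically unnecessary. Indeed, a hypothesis with Type-I slack $\epsilon$ becomes feasible after its intercept is shifted by $O(\epsilon)$, and this changes its errors by $O(\epsilon)$.

**Theorem 2.** *Let $\varphi(z)=e^z$ and $B\ge\log(1/\alpha)$. Let $\mathcal G$ be any convex class of functions into $[-B,B]$ that vanish at a known point $x_0$, and whose restrictions to finite sets are closed. Define $\mathcal H$ from $\mathcal G$ as above. There are $c_0,c_1>0$, depending only on $B$ and $\alpha$, with the following property.*

*Let $\gamma\in(0,1)$. Suppose a learner is $\epsilon$-accurate on all $c_0$-related triples, with $(1+n_T)\epsilon\le c_1\gamma^6$. Then, given points $x_1,\dots,x_N$ and weights with $\sum_i|y_i|=1$, one can compute*
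$$\max_{g\in\mathcal G}\ \sum_iy_ig(x_i)$$
*to within $2\gamma$, with probability at least $2/3$, using $\mathrm{poly}(1/\gamma)$ calls to the learner and polynomial overhead.*

**Corollary 1.** *Take the networks of Theorem 1 with the exponential loss, and fix $\nu\in(0,1)$. Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, no polynomial-time learner with $n_T\le\epsilon^{-1+\nu}$ is $\epsilon$-accurate on all $c_0$-related triples for all small $\epsilon$.*

**Remark 3.** Corollary 1 is weaker than Theorem 1 in two ways: it gives nearly $1/\epsilon$ target outliers rather than $1/\epsilon^2$, and it uses $r=0$. We do not determine the sharp rate for the exponential loss, or the best $\kappa$ for analytic activations. All our lower bounds are worst-case statements, so they are compatible with the empirical gains in [1].

## 5 Transfer Learning Algorithm under a Time Budget

We return to the hinge loss and assume that $\sigma$ is efficiently computable. The algorithm below combines known ideas: a finite net of neurons (compare [12]), a kernel relaxation [9, 10], and selection on target data [2, 3]. An integer $n\le\min\{n_0,n_S\}$ sets the budget.

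**Step 1) Training on a small source sample.** Using $n$ normal examples and $n$ source outliers, solve the empirical source problem over the convex hull of $2^{O(n)}$ neurons, with an intercept. Call the result $\hat h_S$.

**Step 2) Solving a relaxed target problem.** Using half of the target outliers, solve the empirical target problem over a kernel ball containing $\mathcal H$. Call the result $\hat f_T$.

**Step 3) Selecting on the remaining target outliers.** Return $\hat h_S$ unless $\hat f_T$ is significantly better.

The net, the tolerances and a small correction that enforces the Type-I constraint are specified in Appendix D.

**Theorem 3.** *Suppose (2) holds with some $r\ge0$. There is $C=C(\sigma,\alpha)$ such that each of the following holds with probability at least $3/4$.*

1. *Step 1 takes time $2^{O(n)}\mathrm{poly}(d)$, or $\mathrm{poly}(n,d)$ if $\sigma$ is quadratic. It gives $R_0(\hat h_S)\le\alpha$ and*
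$$R_T(\hat h_S)-R_T^*\le\Delta+\big(c_\rho CB/\sqrt n\big)^{1/\rho}.$$
2. *If $\sigma$ is analytic and $n_0\ge n_T\ge2$, Steps 2 and 3 add polynomial overhead. The output satisfies $R_0(f)\le\alpha$ and*
$$R_T(f)-R_T^*\le\min\Big\{CB/\sqrt{n_T},\ \Delta+\big(c_\rho CB/\sqrt n\big)^{1/\rho}\Big\}.$$

Theorems 1 and 3 together give the following dichotomy.

**Corollary 2.** *Assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, let $\sigma$ be analytic, and let $B$ be large enough. On perfectly related triples, polynomial-time learners need no target outliers if $\sigma$ is quadratic. Otherwise they need $\Theta(B^2/\epsilon^2)$, and ignoring the source is optimal up to a constant independent of $B$.*

## A Encoding Formulas in a Signed Measure

In Appendices A and B, the constants in $O(\cdot)$, $\gtrsim$ and $\mathrm{poly}(\cdot)$ may depend on $\sigma,\alpha,B$. The degrees of the polynomials depend only on $\sigma$.

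For analytic $\sigma$, we may assume $\sigma'(0)>0$, since $-\sigma$ gives the same class. Fix $k\ge3$ with $\sigma^{(k)}(0)\neq0$, put $\ell_0=\sqrt{2/k}$, and call both signs $s$ *admissible*. For the ReLU, put $\ell_0=1$ and call only $s=-1$ admissible. For an integer $K$, define
$$K'=3K+1,\qquad a=\frac{\ell_0}{\sqrt{K'}},\qquad D=B\,\frac{\sigma(a)-\sigma(-a)}2,\qquad E=B\,\frac{\sigma(a)+\sigma(-a)}2.$$
As $K$ grows, $D$ is asymptotically a fixed multiple of $B/\sqrt K$. So for large $B_0$ we can choose $K\ge c'B^2$, with $c'=c'(\sigma,\alpha)$, such that $3\alpha\le D\le4\alpha$.

Call $\pm e_1,\dots,\pm e_K$ the *anchors*, and let $U$ be uniform on them. Let $\mathcal O=\{sE:s\text{ admissible}\}$. Then
$$\mathcal O\subseteq[-4\alpha,\alpha/2],\qquad |U(g)|\le8\alpha\quad\text{for all }g\in\mathcal G.\tag{3}$$
For the ReLU, this follows from $E=D$ and $|U(g)|\le B/(2\sqrt K)\le2D$. For analytic $\sigma$, we have $|\sigma(x)+\sigma(-x)|\le C_\sigma x^2$. Hence $|E|$ and $|U(g)|$ are at most $C_\sigma B/K$, which is at most $\alpha/2$ for large $B_0$.

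Put $\eta=\alpha/10$, and let $\mathcal X_0$ be the ball of radius $r_0=\eta/(32KB)$ around the origin. For $\xi\in\{\pm1\}^K$ and $t\in\mathcal O$, define
$$v_{\xi,t}(\pm e_i)=t\pm D\xi_i,\qquad v_{\xi,t}=0\ \text{ on }\mathcal X_0.$$
Given $(m,\theta)$-formulas $\Phi_1,\dots,\Phi_K$, let $b_i=1$ if $\Phi_i$ is satisfiable and $b_i=-1$ otherwise. For a signed measure $\psi$ on $\mathcal X_0$ and the anchors, put
$$S(\psi)=\max_{\xi,t}\Big\{D\sum_ib_i(1+\xi_i)+\psi(v_{\xi,t})\Big\}.$$

**Lemma 1.** *From $\Phi_1,\dots,\Phi_K$, a circuit of size $\mathrm{poly}(m)$ computes a finitely supported signed measure $\Lambda$ on $\mathcal X_0$, in dimension $\mathrm{poly}(m)$ and with total mass zero, such that*
$$\Big|\max_{g\in\mathcal G}(\Lambda+\psi)(g)-C_m-S(\psi)\Big|\le\eta\qquad\text{whenever }\|\psi\|\le8K.\tag{4}$$
*The number $C_m$ does not depend on the formulas. Moreover, $\|\Lambda\|\le W(m)$ for some $W(m)=\mathrm{poly}(m)$. For the ReLU, one can take $W(m)=O(\sqrt m/\theta^2)$.*

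**Proof. Part 1) A linear system.** We use $\pm1$ variables, with $+1$ meaning true. The *heavy* variables are $z_0$ and $\xi_i,\beta_i$ for $i\le K$. Take the $m$ clauses of $\Phi_i$ together with $m$ copies of $(\xi_i\vee\xi_i\vee\xi_i)$. For each such clause $(l_1\vee l_2\vee l_3)$, introduce three fresh variables and the equation
$$l_1+l_2+l_3-\beta_i+z'+z''+z'''=z_0.$$
When $z_0=1$, the fresh variables can satisfy it exactly when the clause is true or $\beta_i=-1$.

The variables of $\Phi_i$ and its fresh variables are *light*, and are distinct for different $i$. Pad them with unused variables to exactly $J^2$ per formula, where $J=\lceil3\sqrt m\rceil$. Write the system as $Az=0$ with $z\in\{\pm1\}^N$. Give heavy variables weight $\omega_j=1$ and light variables weight $\omega_j=1/J$. Then $\sum_j\omega_j^2=K'$, so $\bar z=(\omega_jz_j/\sqrt{K'})_j$ is a unit vector. We order coordinates so that $e_i$ corresponds to $\xi_i$.

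Let $Z=-Z$ be the set of heavy parts of solutions. A heavy part with $z_0=1$ lies in $Z$ exactly when $\beta_i=1$ implies $\xi_i=b_i=1$ for every $i$. If the heavy part of a sign vector $z$ lies outside $Z$, then at least $\theta m$ equations fail, so $\|Az\|_1\ge\theta m$.

Define the linear function
$$\mathrm{Obj}=30Kz_0+\sum_i(2\beta_i-\xi_i).$$
For fixed $\xi$ and $z_0=1$, its maximum over $Z$ is $29K+\sum_ib_i(1+\xi_i)$.

**Part 2) A function maximized at solutions.** For a neuron $(s,w)$, let $y$ be the vector of heavy coordinates of $sw$. Call the neuron *ideal* if $s$ is admissible and $y\in aZ$. An ideal neuron equals $v_{\xi,sE}$ on the anchors, where $\xi$ is read from $y/a$.

We construct a function $F(w)$ and numbers $F^*,\gamma>0$ with two properties.

- **(a)** Every admissible $s$ and every $y\in aZ$ arise from a neuron with $sF(w)=F^*$.
- **(b)** If $s$ is admissible, then $sF(w)\le F^*-\gamma\,\mathrm{dist}(y,aZ)^2$. Otherwise $sF(w)\le F^*-\gamma$.

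*Case I: ReLU.* Take $w\in\mathbb R^N$ and define
$$P(w)=\frac{c_2}m\big\|A(w_j/\omega_j)_j\big\|_1,\qquad F(w)=P(w)-\frac1{\sqrt{K'}}\sum_j\omega_j|w_j|,\qquad F^*=1.$$
Heavy columns of $A$ have $\ell_1$ norm $O(m)$, and the $KJ^2$ light columns have norm $O(1)$. By Cauchy–Schwarz, a small constant $c_2$ makes the seminorm $P$ $\tfrac12$-Lipschitz. Thus $F\le1/2$, which handles $s=1$. Property (a) follows by taking $w=-\bar z$ for a solution $z$.

For $s=-1$, let $z=\mathrm{sign}(-w)$, with arbitrary signs at zeros. Since $\|w\|\le1$,
$$1-sF(w)=1+\langle\bar z,w\rangle+P(w)\ge\tfrac12\|w+\bar z\|^2+P(w).$$
If the heavy part of $z$ lies in $Z$, this gives (b). Otherwise $P(\bar z)\ge c_2\theta/\sqrt{K'}$. Then either $\|w+\bar z\|\ge c_2\theta/\sqrt{K'}$ or $P(w)\ge c_2\theta/(2\sqrt{K'})$. Since $\mathrm{dist}(y,aZ)\le2$, property (b) holds with $\gamma\gtrsim\theta^2$.

*Case II: analytic $\sigma$.* For a unit vector $\mathbf n\in\mathbb R^N$, put $\tau_j=\sqrt{K'}\,\mathbf n_j/\omega_j$, with $\tau_0$ corresponding to $z_0$. Let $Q$ be an integer matrix, with entries bounded by $\mathrm{poly}(m)$, such that $Q(\mathbf n\otimes\mathbf n)$ lists all the numbers $\tau_j^2-\tau_0^2$ and $\tau_0(A\tau)_l$. Write $\nu=\|Q(\mathbf n\otimes\mathbf n)\|$.

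We claim that $\mathbf n$ is within $40\nu$ of $\bar z$ for some solution $z$. This is trivial if $\nu>1/20$. Otherwise, the numbers $\tau_j^2$ have weighted average $1$, so $|\tau_0^2-1|\le\nu$ and $|\tau_j^2-1|\le2\nu$. Hence $z=\mathrm{sign}(\tau)$ satisfies $\|\tau-z\|_\infty\le2\nu$. Rows of $A$ have $\ell_1$ norm at most $8$, so $\|Az\|_\infty\le18\nu<1$. Therefore $Az=0$ and $\|\mathbf n-\bar z\|\le2\nu$.

Now take $w=(w',w'',u)\in\mathbb R^N\times\mathbb R^{N^2}\times\mathbb R$ and define
$$V=I-\frac{Q^\top Q}{\|Q\|_F^2},\qquad F(w)=u^{k-3}\,\langle w'',V(w'\otimes w')\rangle.$$
Write $w'=\ell\mathbf n$. Maximizing over $u$ and $w''$, and using $V^2\preceq V$, gives
$$|F(w)|\le c_k\,\ell^2(1-\ell^2)^{(k-2)/2}\,\sqrt{1-\nu^2/\|Q\|_F^2},$$
where $c_k=\max\{|u|^{k-3}|x|:u^2+x^2\le1\}$. When $\nu=0$, equality is attainable with either sign of $F$.

The factor in front of the square root has a unique, nondegenerate maximum $F^*$ on $[0,1]$, at $\ell_0$. Choosing $w'=s\ell_0\bar z$ proves (a). Also,
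$$F^*-|F(w)|\gtrsim\max\{(\ell-\ell_0)^2,\ \nu^2/\|Q\|_F^2\},\qquad\mathrm{dist}(y,aZ)\le|\ell-\ell_0|+40\nu.$$
So (b) holds with $\gamma=1/\mathrm{poly}(m)$.

**Part 3) Realization by data.** Let $M=O(1/\gamma)$ be fixed in Part 4, and put
$$\Pi(w)=MF(w)+(D/a)\,\mathrm{Obj}(w),$$
where $\mathrm{Obj}$ acts on the heavy coordinates. We choose $\Lambda$ so that
$$\big|B\Lambda(\sigma(\langle w,\cdot\rangle))-\Pi(w)\big|\le\eta/4\qquad\text{for all }\|w\|\le1.\tag{5}$$

For the ReLU, $\Pi$ is a linear combination of terms $|\langle w,x\rangle|$ and $\langle w,x\rangle$ with $\|x\|\le1$ and total absolute weight $O(M\sqrt m)$. These terms equal $\sigma(\langle w,x\rangle)\pm\sigma(\langle w,-x\rangle)$. By homogeneity we rescale the points into $\mathcal X_0$, and an atom at the origin makes the total mass zero. This gives $\|\Lambda\|=O(\sqrt m/\theta^2)$.

For analytic $\sigma$, the polarization identity writes $\Pi$ as a combination of $\mathrm{poly}(m)$ powers $\langle w,x\rangle^j$, with $j\in\{1,k\}$, $\|x\|\le1$ and total absolute weight $\mathrm{poly}(m)$. Uniformly for $|z|\le1$, as $\varrho\to0$,
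$$\frac1{\sigma^{(j)}(0)\varrho^j}\sum_{l=0}^j(-1)^{j-l}\binom jl\sigma(l\varrho z)=z^j+O(\varrho).$$
The coefficients sum to zero. Taking $\varrho=1/\mathrm{poly}(m)$ small enough puts the points $l\varrho x$ in $\mathcal X_0$ and gives (5).

In both cases, it suffices to hard-wire the real constants to $O(\log m)$ bits.

**Part 4) Conclusion.** The part of $\psi$ on $\mathcal X_0$ contributes at most $8KBr_0=\eta/4$. So, up to an error of $\eta/2$, the value of $\Lambda+\psi$ on a neuron is
$$MsF(w)+\Theta_s(y).$$
Here $\Theta_s(y)$ is $(D/a)\mathrm{Obj}(y)$ plus the contribution of $\psi$ on the anchors. For some $C=O(1)$, it is bounded by $C$ and is $C$-Lipschitz in $y$.

Choose $M=O(1/\gamma)$ with $M\gamma\ge\max\{2C,C^2/\eta\}$. Then inadmissible signs cannot improve the maximum, and $Cx-M\gamma x^2\le\eta/4$ for all $x$. By (a) and (b), the maximum of $\Lambda+\psi$ over neurons, and hence over $\mathcal G$, is within $\eta$ of
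$$MF^*+\max_{z\in Z,\ t\in\mathcal O}\{D\,\mathrm{Obj}(z)+\psi(v_{\xi,t})\}.$$
Since $|\psi(v_{\xi,t})|\le64K\alpha\le22KD$ and $|\sum_i(2\beta_i-\xi_i)|\le3K$, this maximum has $z_0=1$. Part 1 now gives (4), with $C_m=MF^*+29KD$. $\square$

## B Proof of Theorem 1

**Part 1) The distributions.** Put $p=\alpha/100$, and take
$$0<\lambda\le\min\Big\{\frac p{2W(m)},\frac1{20K}\Big\}.\tag{6}$$
Define
$$\mu_0=(1-p)U+p\,\frac{|\Lambda|}{\|\Lambda\|},\qquad\mu_S=\mu_0+\lambda\Lambda.$$
Both are computable from the formulas without knowing $b$. Let $x_i=-b_ie_i$. For $\zeta\in[0,2]^K$, define
$$\psi_\zeta=\sum_i\zeta_i(\delta_{x_i}-\mu_0),\qquad\mu_\zeta=\mu_0-\lambda\psi_\zeta.$$
Then $\|\psi_\zeta\|\le4K$. By (6), $\mu_S$ and every $\mu_\zeta$ are probability measures between $\mu_0/2$ and $2\mu_0$.

Consider the game with payoff $(\Lambda+\psi_\zeta)(g)+\alpha\sum_i\zeta_i$, maximized over $g\in\mathcal G$ and minimized over $\zeta\in[0,2]^K$. The payoff is affine in each argument, and $\mathcal G$ restricted to the support of $\mu_0$ is compact and convex. Hence there is a saddle point $(g^*,\zeta^*)$. Set
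$$\mu_T=\mu_{\zeta^*},\qquad h^*=g^*-\mu_0(g^*)+\alpha-1\in\mathcal H.$$

**Part 2) Locating the saddle point.** We have $\psi_\zeta(v_{\xi,t})=\sum_i\zeta_i(pt-Db_i\xi_i)$. By Lemma 1, the maximum payoff at $\zeta$ is therefore within $\eta$ of
$$C_m+D\sum_ib_i+D\|\zeta-\mathbf1\|_1+(\alpha+p\max\mathcal O)\sum_i\zeta_i.$$
Compare $\zeta^*$ with $\mathbf1$, using $D\ge3\alpha$ and $|\alpha+p\max\mathcal O|\le2\alpha$. This gives
$$\|\zeta^*-\mathbf1\|_1\le2\eta/\alpha=1/5.\tag{7}$$
So $\zeta^*$ is interior, and the coefficient of each $\zeta_i$ in the payoff vanishes at $g^*$. Thus
$$h^*(x_i)=-1\quad\text{for all }i,\qquad\mu_0(1+h^*)=\alpha.\tag{8}$$

Write $\Lambda^*=\Lambda+\psi_{\zeta^*}$, so that $\mu_S-\mu_T=\lambda\Lambda^*$. This measure has mass zero, and $h^*$ maximizes it over $\mathcal H$. Let $\chi$ be any measure of mass zero on the support of $\mu_0$, with $\|\chi\|\le4K$. Apply (4) to $\psi_{\zeta^*}$ and to $\psi_{\zeta^*}+\chi$, and use $S(\psi+\chi)\le S(\psi)+\max_{\xi,t}\chi(v_{\xi,t})$. We obtain
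$$\Lambda^*(h^*-h)\ge\chi(h)-\max_{\xi,t}\chi(v_{\xi,t})-2\eta\qquad\text{for all }h\in\mathcal H.\tag{9}$$

Take $h=h^*$ in (9), and use (3) and (8).

- The choices $\chi=\pm(\delta_{e_i}+\delta_{-e_i}-2\mu_0)$ give $|1+h^*(-x_i)-2\alpha|\le8p\alpha+2\eta\le\alpha$.
- For a support point $x\in\mathcal X_0$, the choices $\chi=\pm(\delta_x-\mu_0)$ give $\alpha/2-2\eta\le1+h^*(x)\le5\alpha+2\eta$.

Hence $-1\le h^*\le1$ on the support, and $R_0(h^*)=\alpha$.

**Part 3) $h^*$ is optimal for the target.** Let $L=1+\lambda\sum_i\zeta_i^*\in[1,1.1]$, so that $\mu_T=L\mu_0-\lambda\sum_i\zeta_i^*\delta_{x_i}$. By (8), $R_T(h^*)=2-L\alpha$.

For any function $f$, let $q$ be $1+f$ clipped to $[0,2]$. Then $(1+f)_+\ge q$ and $(1-f)_+\ge2-q$. Therefore
$$R_0(f)\ge\mu_0(q),\qquad R_T(f)-R_T(h^*)\ge L(\alpha-\mu_0(q))+\lambda\sum_i\zeta_i^*q(x_i).\tag{10}$$
In particular, $h^*$ minimizes $R_T$ among all functions with $R_0\le\alpha$.

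**Part 4) The triple is perfectly related.** Let $h=a_0+g\in\mathcal H$ satisfy $R_0(h)\le\alpha+1/2$. Since $(1-h)_+=1-h+(h-1)_+$,
$$[R_S(h)-R_S(h^*)]-[R_T(h)-R_T(h^*)]=\lambda\Lambda^*(h^*-h)+\lambda\Lambda^*((h-1)_+).\tag{11}$$
We show that the right side is nonnegative.

We have $\mu_0(h)\le\alpha-1/2$. For $x\in\mathcal X_0$, (3) gives
$$h(x)=\mu_0(h)+g(x)-\mu_0(g)\le\alpha-\tfrac12+2Br_0+8\alpha<1.$$
So the set $I$ of support points with $h>1$ consists of anchors. If $I$ is empty, (11) is nonnegative because $h^*$ maximizes $\Lambda^*$.

Otherwise, apply (9) with $\chi=\sum_{x\in I}(\delta_x-\mu_0)$. Since $\chi(v_{\xi,t})\le5\alpha|I|$,
$$\Lambda^*(h^*-h)\ge\sum_{x\in I}\big(h(x)+\tfrac12-6\alpha\big)-2\eta\ge\sum_{x\in I}(h(x)-1).$$
On the other hand, $\sum_i\zeta_i^*\le2K$ and each anchor has $\mu_0$-mass at most $1/(2K)$. Hence
$$\Lambda^*((h-1)_+)\ge-\sum_{x\in I}(h(x)-1).$$
So (11) is nonnegative in this case too.

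Together with Part 3, this shows that $h^*$ solves the source problem and that every source solution solves the target problem. It also gives (2) with $\rho=c_\rho=1$ and $r=1/2$.

**Part 5) An accurate output correlates with the answers.** Set $\lambda=100\epsilon/(\alpha K)$, with a rational $\epsilon\gtrsim1/W(m)$ small enough for (6). In particular, $\epsilon\le\alpha/100$.

Run the learner and form $q$ from its output. If $\mu_0(q)>\alpha+\epsilon$, replace $q$ by zero. Define
$$Y_i=\frac{q(e_i)-q(-e_i)}2\in[-1,1],\qquad\Gamma=\frac1K\sum_ib_iY_i=U(q)-\frac1K\sum_iq(x_i).$$
We always have $\Gamma\ge-U(q)\ge-1.1\alpha$.

If the learner succeeds, (10) gives $|\mu_0(q)-\alpha|\le\epsilon$ and $\lambda\sum_i\zeta_i^*q(x_i)\le2.1\epsilon$. By (7), $K^{-1}\sum_iq(x_i)\le0.03\alpha$. Also $U(q)\ge\mu_0(q)-2p\ge0.97\alpha$. So $\Gamma\ge0.9\alpha$ on success, and
$$\mathbb E\,\Gamma\ge\tfrac34(0.9\alpha)-\tfrac14(1.1\alpha)=0.4\alpha.$$

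**Part 6) Erasing one answer from the target.** Let $\mu^{(i)}$ be $\mu_\zeta$ with $\zeta_i=0$ and all other coordinates equal to $1$. It can be sampled given the formulas and the answers $b_j$ for $j\ne i$.

By (7), this $\zeta$ is within $\ell_1$ distance $2$ of $\zeta^*$. The density of $\delta_{x_j}-\mu_0$ with respect to $\mu_0$ has $L^2(\mu_0)$ norm at most $\sqrt{3K}$, and $\mu^{(i)}\ge\mu_0/2$. Hence
$$\mathrm{KL}(\mu_T\,\|\,\mu^{(i)})\le\sum_x\frac{(\mu_T(x)-\mu^{(i)}(x))^2}{\mu^{(i)}(x)}\le24K\lambda^2.$$
By Pinsker's inequality, the total variation distance between the two laws of the target sample is at most
$$\lambda\sqrt{12Kn_T}=\frac{100\epsilon}\alpha\sqrt{\frac{12n_T}K}\le\frac\alpha{20}.$$
The last step uses $K\ge c'B^2$ and $n_T\le cB^2/\epsilon^2$, with $c=c(\sigma,\alpha)$ small.

Let $\mathbb E^{(i)}$ denote expectation when the target sample comes from $\mu^{(i)}$ and the learner is stopped at its time bound. For every tuple of formulas,
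$$\frac1K\sum_i\mathbb E^{(i)}[b_iY_i]\ge0.3\alpha.\tag{12}$$

**Part 7) Circuits for satisfiability.** Let $\mathcal D$ be any distribution on $(m,\theta)$-formulas. Average (12) over independent $\Phi_1,\dots,\Phi_K\sim\mathcal D$. There is an index $i$, and a choice of the other formulas, for which the correlation is at least $0.3\alpha$ over $\Phi_i\sim\mathcal D$. Hard-wire those formulas and their answers.

On input $\Phi_i$, a circuit can now compute $\mu_0$, $\mu_S$ and $\mu^{(i)}$, run the learner, and output a random sign with mean $Y_i$. Round the sampling probabilities and fix the best random bits. This gives a deterministic circuit of size $\mathrm{poly}(m,\mathsf T(\epsilon))$ whose correlation with the answer under $\mathcal D$ is at least $\alpha/5$.

Since $\mathcal D$ was arbitrary, the minimax theorem gives a distribution over circuits of this size with correlation at least $\alpha/5$ on every formula. There are $2^{O(m\log m)}$ formulas. By Hoeffding's inequality and a union bound, the majority of some $O(m\log m)$ such circuits is correct on all of them.

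Thus $(m,\theta)$-formulas are decided by circuits of size $\mathrm{poly}(m,\mathsf T(\epsilon))$, with $\epsilon$ of order $1/W(m)$.

For claims 1 and 2, take $\theta=1/m$ and $W(m)$ of order $m^{\kappa'}$. Polynomial $\mathsf T$ gives polynomial-size circuits. With $\kappa=1/(2\kappa')$, time $2^{\epsilon^{-\kappa}}$ gives circuits of size $2^{O(\sqrt m)}$.

For claim 3, take $\theta$ constant and $W(m)$ of order $\sqrt m$. Time $2^{o(1/\epsilon^2)}$ then gives circuits of size $2^{o(m)}$. $\square$

## C Proofs of Theorem 2 and Corollary 1

Constants here depend only on $B$ and $\alpha$. After merging points and rescaling, we may assume that the $x_i$ are distinct from each other and from $x_0$, and that all $y_i\ne0$. Let $\mathbb E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the probability weights $|y_i|$. Identify $g$ with the vector $(g(x_i))_i$.

**Part 1) A related triple.** For $u\in[-B,B]^N$ and $\lambda\in(0,1]$, let
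$$\mu_0\propto\delta_{x_0}+\lambda\sum_i|y_i|e^{-u_i}\delta_{x_i},\qquad\mu_S\propto\delta_{x_0}+\lambda\sum_i|y_i|e^{u_i}\delta_{x_i}.$$
The product $R_0(f)R_S(f)$ depends only on $g=f-f(x_0)$, and is proportional to
$$J_S(g)=1+2\lambda\,\mathbb E\cosh(g-u)+\lambda^2\,\mathbb E_{i,j}\cosh\big((g-u)_i-(g-u)_j\big).$$
For each $g\in\mathcal G$, the best feasible intercept makes $R_0=\alpha$, and it lies in $[-2B,2B]$. So source solutions correspond to the minimizer $g^*$ of $J_S$ over $\mathcal G$. Strong convexity and first-order optimality give, for $g\in\mathcal G$,
$$J_S(g)-J_S(g^*)\ge\lambda\|g-g^*\|^2,\qquad\langle\sinh(g^*-u),g-g^*\rangle\ge-C\lambda.\tag{13}$$

Let $\mu_T\propto e^{2g^*}\mu_0$. With $\pi=e^{g^*-u}$ and $v=g-g^*$, the product $R_0R_T$ is proportional to
$$J_T(g)=1+2\lambda\,\mathbb E[\pi\cosh v]+\lambda^2\,\mathbb E_{i,j}[\pi_i\pi_j\cosh(v_i-v_j)].$$
Hence
$$J_T(g)-J_T(g^*)\ge e^{-2B}\lambda\|v\|^2\ \text{ on }\mathbb R^N,\qquad J_T(g)-J_T(g^*)\le C\lambda\|v\|^2\ \text{ on }\mathcal G.\tag{14}$$
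In particular, $\Delta=0$. For a feasible $h=a_0+g$, put $t=\alpha/R_0(h)\ge1$. For $\bullet\in\{S,T\}$,
$$R_\bullet(h)-R_\bullet^*=R_\bullet^*\left[t\Big(\frac{J_\bullet(g)}{J_\bullet(g^*)}-1\Big)+(t-1)\right].$$
The numbers $R_\bullet^*$ and $J_\bullet(g^*)$ lie between positive constants. By (13) and (14), the triple is $c_0$-related for a constant $c_0$.

**Part 2) The learner finds $g^*$.** Take $\lambda=c_3\gamma^2/(1+n_T)$ with $c_3$ small. With probability at least $0.95$, the entire target sample equals $x_0$. So the learner succeeds with probability at least $0.7$ when given $n_T$ copies of $x_0$, and this run needs no knowledge of $g^*$.

Let $\hat g$ be $f-f(x_0)$ clipped to $[-B,B]$. On success, $R_0(f)R_T(f)\le(\alpha+\epsilon)(R_T^*+\epsilon)$. Then (14) gives
$$\|\hat g-g^*\|^2\le C\epsilon/\lambda\le C(c_1/c_3)\gamma^4.$$
Repeat the run, and keep an estimate that lies within twice this error radius of a majority of the estimates. This at most triples the error and makes the failure probability exponentially small in the number of repetitions.

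Choose $c_3$ small, and then $c_1$ small. Then $\|\hat g-g^*\|\le\gamma$. Moreover, by (13) and $x\sinh x\ge x^2$, the vector $s=\sinh(\hat g-u)$ satisfies
$$\langle s,g-u\rangle\ge\|\hat g-u\|^2-\gamma^2/2\qquad\text{for all }g\in\mathcal G.\tag{15}$$

**Part 3) Computing the maximum.** For $\tau\in[-B,B]$, let
$$\mathcal P_\tau=\Big\{u\in[-B,B]^N:\sum_iy_iu_i\ge\tau\Big\}.$$
Start at any $u\in\mathcal P_\tau$ and compute $\hat g$. If $\|\hat g-u\|\le\gamma$, accept $\tau$. In that case $\sum_iy_ig_i^*\ge\tau-2\gamma$. Otherwise, replace $u$ by the projection of $u+c_4\gamma^2s$ onto $\mathcal P_\tau$, and repeat.

Suppose some $g\in\mathcal G$ lies in $\mathcal P_\tau$. For small $c_4$, (15) shows that each update lowers $\|u-g\|^2$ by at least $c_4\gamma^4/2$. So $\tau$ is accepted within $O(\gamma^{-4})$ rounds.

Run that many rounds for each $\tau$ in a grid of spacing $\gamma$ starting at $-B$. The largest accepted $\tau$ is within $2\gamma$ of the maximum. This proves Theorem 2. $\square$

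**Proof of Corollary 1.** Apply Lemma 1 to $K$ copies of one formula, with $\psi=0$. The maximum of $\Lambda$ over $\mathcal G$ is within $\eta$ of $C_m+2KD$ if the formula is satisfiable, and within $\eta$ of $C_m$ otherwise.

We may take $B_0\ge\log(1/\alpha)$. Theorem 2, with $x_0=0$ and $\gamma=\alpha/W(m)$, then separates the two cases, since $2\alpha+\eta<KD$. Because $(1+n_T)\epsilon\le2\epsilon^\nu$, its hypothesis holds for some $\epsilon=1/\mathrm{poly}(m)$. Amplifying and fixing the random bits gives polynomial-size circuits for satisfiability. $\square$

## D Proof of Theorem 3

**Part 1) The net.** Let $\hat\Sigma=n^{-1}\sum xx^\top$, summed over the $2n$ examples of Step 1. It has at most $2n$ nonzero eigenvalues $s_j$, and $\sum_js_j\le2$.

Given $\|w\|\le1$, discard its component in the kernel of $\hat\Sigma$. Round its $j$-th eigen-coordinate toward zero to a multiple of $1/(n\sqrt{s_j})$. The result $\tilde w$ lies in the unit ball and satisfies
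$$(w-\tilde w)^\top\hat\Sigma(w-\tilde w)\le2/n.$$
By Cauchy–Schwarz, the integer multipliers have $\ell_1$ norm at most $\sqrt2\,n$. So there are $2^{O(n)}$ possible vectors $\tilde w$, and they can be enumerated.

Let $\tilde{\mathcal H}\subseteq\mathcal H$ use only these neurons. Every $h\in\mathcal H$ has a counterpart in $\tilde{\mathcal H}$ whose two empirical errors differ from its own by at most $B\sqrt{2/n}$.

**Part 2) The source hypothesis.** By the Rademacher bound [22], with probability at least $0.95$ both empirical errors are within $e=C_1B/\sqrt n$ of their population values, uniformly over $\mathcal H$. Take $C_1\ge\sqrt2$.

Minimize $\hat R_S$ over $\tilde{\mathcal H}$ subject to $\hat R_0\le\alpha+2e$. This is a linear program of size $2^{O(n)}$. The counterpart of $h_S^*$ is feasible, so the solution $h$ satisfies
$$R_0(h)\le\alpha+3e,\qquad R_S(h)\le R_S^*+3e.$$
Return $\hat h_S=(1-t)h-t\in\mathcal H$, where $t=\min\{1,3e/\alpha\}$. The constant $-1$ has $R_0=0$ and $R_S=2$. By convexity,
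$$R_0(\hat h_S)\le\alpha,\qquad R_S(\hat h_S)\le R_S^*+3e+2t.$$
Applying (2) proves the first bound.

For quadratic $\sigma$, a neuron is linear in $(w,ww^\top)$. By [21],
$$\mathrm{conv}\{(w,ww^\top):\|w\|\le1\}=\{(w,W):W\succeq ww^\top,\ \mathrm{tr}\,W\le1\}.$$
So the same problem over all of $\mathcal H$ is a semidefinite program of polynomial size. In both cases, numerical errors are absorbed by increasing $C_1$.

**Part 3) The target hypothesis and selection.** Write $\sigma(z)=\sum_j\sigma_jz^j$, and choose a rational $R>1$ below its radius of convergence. The kernel $\sum_{j\ge0}R^{-j}\langle x,x'\rangle^j$ is bounded on $\mathcal X$. In its Hilbert space, $\sigma(\langle w,\cdot\rangle)$ has squared norm at most $\sum_j\sigma_j^2R^j<\infty$. Hence $\mathcal H$ lies in a ball of radius $O(B)$, whose Rademacher complexity on $n'$ points is $O(B/\sqrt{n'})$.

Repeat Part 2 over this ball, using half of the target outliers and equally many normal examples. By the representer theorem, this is a convex program of polynomial size. With probability at least $0.95$, it gives
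$$R_0(\hat f_T)\le\alpha,\qquad R_T(\hat f_T)\le R_T^*+O(B/\sqrt{n_T}).$$

With probability at least $0.95$, the remaining target outliers estimate both $R_T(\hat h_S)$ and $R_T(\hat f_T)$ to within $e'=C_2B/\sqrt{n_T}$. Return $\hat f_T$ if its estimate is smaller by more than $2e'$, and return $\hat h_S$ otherwise. The output is feasible and satisfies
$$R_T(f)\le\min\{R_T(\hat h_S),\ R_T(\hat f_T)+4e'\}.$$
A union bound over the three events completes the proof. $\square$
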